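# On Root-n Partial Sufficient Dimension Reduction When the Secondary Predictors Shift the Primary Ones

Claude

*Autonomous unpublished manuscript*

Partial dimension reduction replaces the primary predictors $X$ by a few linear combinations and leaves the secondary predictors $W$ intact. We study it when $X=m(W)+Z$ with $Z$ independent of $W$. The shift $m$, the smooth positive density of $Z$, and the regression are all unknown. Partial discretization-expectation estimation can be inconsistent in this model. We construct an estimator of the whole partial central subspace that needs no linearity, constant variance, or coverage condition, and no smoothness of the regression in $W$.

Suppose that each derivative of the noise density is bounded by a multiple of the density, and that the regression is continuously differentiable in the indices in an averaged sense. Then the estimator is root-$n$ asymptotically normal as soon as $m$ can be estimated uniformly at some known polynomial rate. For bounded $W$ of any fixed dimension, any known Hölder exponent of $m$ suffices. For multivariate $t$ noise the differentiability condition can be dropped. Lower bounds show that subpolynomial accuracy for $m$ is insufficient under spherical $t$ noise with finite variance, and that accuracy of larger order than $n^{-1/2}$ is insufficient under standard normal noise.

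KEY WORDS: Higher-order orthogonality; Minimax lower bound; Minimum distance estimation; Partial central subspace.

## 1. INTRODUCTION

Many regressions contain some predictors that are to be summarized and others that are only to be adjusted for. In a biomarker study, one may want a composite of the markers while controlling for age, diet, and medical history. Such controls are numerous, and they usually move the markers as well as the response.

Let $Y$ be a real response, $X\in\mathbb R^p$ the primary predictors, and $W\in\mathbb R^q$ the secondary ones. The partial central subspace $\mathcal S_0=\mathcal S^{(W)}_{Y|X}$ of Chiaromonte, Cook, and Li (2002) is the smallest subspace $\mathcal S$ with

$$Y\perp\!\!\!\perp X\mid(P_{\mathcal S}X,W),\tag{1.1}$$

where $P_{\mathcal S}$ is the orthogonal projection. Write $d=\dim\mathcal S_0$.

Feng, Wen, Yu, and Zhu (2013) treated continuous $W$ by partial discretization-expectation estimation (PDEE), which dichotomizes $W$, applies a method for categorical predictors, and averages over the cut points. Their Theorems 1 and 2 state that the resulting matrix spans $\mathcal S_0$ and has a root-$n$ asymptotically normal estimator. They left the treatment of large $q$ open.

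Dependence between $X$ and $W$ is a further obstacle. Let $W,Z_1,Z_2,\epsilon$ be independent, with positive densities and finite variances. Put $X=(W+Z_1,Z_2)^T$ and $Y=W+X_2+\epsilon$. Then $\mathcal S_0$ is the second coordinate axis, but

$$\operatorname{cov}(X_1,Y\mid X_2,W\le t)=\operatorname{var}(W\mid W\le t)>0$$

for every $t$. Each dichotomized problem therefore involves a direction outside $\mathcal S_0$, and Proposition 1 and Theorem 1 of that article need an additional assumption.

Other methods do not give root-$n$ estimation under such dependence for general $q$ without strong smoothness. Hilafu and Wu (2017) reduce $X$ for the composite response $(Y,W)$, which also retains the directions needed to predict $W$. Li, Tan, Wen, and Yu (2023) allow dependence by smoothing over $W$, at a nonparametric rate and under conditional linearity. Groupwise dimension reduction (Li, Li, and Zhu 2010) concerns the conditional mean and also smooths over $W$. Estimating equations as in Ma and Zhu (2012) and Chernozhukov et al. (2018) avoid linearity, but need the product of two nuisance errors to be $o_p(n^{-1/2})$. On Hölder classes, this calls for smoothness that grows with $q$.

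We work in the location model

$$X=m(W)+Z,\qquad Z\perp\!\!\!\perp W,\tag{1.2}$$

where $m$ and the density $f$ of $Z$ are unknown and the law of $W$ is arbitrary. The dimensions $p$ and $q$ are fixed. To a smooth positive $f$ and the subspace $\mathcal S_0$ we attach an *order* $\kappa\in\{1,2,\ldots,\infty\}$. Our main result, Theorem 2, gives a root-$n$ asymptotically normal estimator of all of $\mathcal S_0$ whenever a pilot estimator of $m$ has error $o_p(n^{-1/(2k+2)})$ for some $k<\kappa$. It assumes a mild lower bound on the tails of $f$ and an averaged differentiability of the regression in the indices. The regression need only be measurable in $W$.

Multivariate $t$ and logistic noise have $\kappa=\infty$, as does normal noise with any amount of $t$ contamination. For these laws, *the smoothness needed for root-$n$ estimation does not increase with $q$* (Corollary 1). For spherical noise satisfying integrability conditions, Theorem 4 and Corollary 2 show that the exponent in the pilot requirement cannot be improved.

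The construction uses higher-order orthogonality. Removing derivatives of a density from an estimating function goes back to Bhattacharyya (1946) and Waterman and Lindsay (1996). Bonhomme, Jochmans, and Weidner (2024) develop it for parametric conditional likelihoods, and Bonhomme, Jochmans, Newey, and Weidner (2026) for moment-condition models. Closest in spirit are Mackey, Syrgkanis, and Zadik (2018) and Jin, Mackey, and Syrgkanis (2025). For the coefficient of a partially linear model, they showed that independent non-normal noise permits higher-order robustness and that normal noise does not.

In our problem both the link and the noise density are unknown functions, and the parameter lies inside the link. This changes the answer, because non-normality is no longer enough: a mixture of two spherical normal laws with different scales has a barrier at pilot accuracy $n^{-1/4}$. We also borrow the indicator transformation of Zhu, Wang, Zhu, and Ferré (2010). Our lower bound uses random perturbations on small cells, as in Robins et al. (2009) and Balakrishnan, Kennedy, and Wasserman (2023).

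Section 2 develops the estimator and Section 3 estimates $d$. Section 4 gives the lower bounds, Section 5 treats partially linear multi-index models, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2. DERIVATIVE-ADJUSTED PARTIAL DIMENSION REDUCTION

### 2.1 Theoretical Development

Model (1.2) is assumed throughout. Put $T=(Y,W)$ and $\omega(r)=\exp(-|r|^4)$. Our standing condition on the noise is the following.

**(a)** The density $f$ is positive and infinitely differentiable, $f$ and each of its derivatives are bounded, and $\int\omega/f<\infty$.

Let $\beta$ and $\beta_\perp$ be orthonormal bases of $\mathcal S_0$ and $\mathcal S_0^\perp$. A point $r\in\mathbb R^p$ has coordinates $u=\beta^Tr$ and $v=\beta_\perp^Tr$, and we write $f(r)=f(u,v)$.

We apply the dichotomization to $T$, as a response, and never condition on it. Let $\mu$ be the standard normal law on $\mathbb R^{1+q}$, let $\mathcal L=L^2(\mu)$, and define

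$$\psi(T)=I\{T\le\cdot\}\in\mathcal L,\qquad G(u)=E\{\psi(T)\mid\beta^TZ=u\}.$$

The norm of $\mathcal L$ averages over the cut points. Fix an integer $s>p/2+2$. For an $\mathcal L$-valued measure $\nu$ on $\mathbb R^p$, set

$$\|\nu\|_*^2=\int\Big\|\int e^{i\xi^Tr}\omega(r)\,\nu(dr)\Big\|_{\mathcal L}^2(1+|\xi|^2)^{-s}\,d\xi .\tag{2.1}$$

We identify a function with the measure that has it as Lebesgue density. The distributions for which (2.1) is finite form a separable Hilbert space $\mathbb H$. For a subspace $\mathcal S$ with basis $B$, let

$$D(\mathcal S)=\inf_{\|A\|_\infty\le2}\big\|\{G(\beta^Tr)-A(B^Tr)\}f(r)\big\|_*,$$

where $A$ ranges over measurable $\mathcal L$-valued functions.

**Theorem 1.** Under (a), $D$ is continuous on the subspaces of each fixed dimension, and $D(\mathcal S)=0$ if and only if $\mathcal S\supseteq\mathcal S_0$.

The noise $Z$ is not observed. Let $(Y_i,X_i,W_i)$, $i\le n$, be a random sample, and let $\hat m$ be a pilot estimator independent of it. Put

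$$R_i=X_i-\hat m(W_i),\qquad \nu_n=\frac1n\sum_{i=1}^n\psi(T_i)\delta_{R_i},$$

where $\delta_r$ is the point mass at $r$. The pilot error generally biases $\nu_n$ at first order. Its Taylor expansion, however, consists of derivatives of the residual density multiplied by functions of $\beta^Tr$. We fit these terms together with the subspace.

Fix an integer $k\ge0$. Let $K$ be a real Schwartz function whose Fourier transform equals one near the origin, and let $K_h=h^{-p}K(\cdot/h)$. Define

$$\hat f(r)=\frac1n\sum_{i=1}^nK_h(r-R_i),\qquad h=n^{-c},\qquad 0<c<\frac1{(2k+4)(s+2)(k+3s)}.\tag{2.2}$$

Put $\tau=n^{-1/(2k+2)}$. Let $\mathcal A_n$ be the set of arrays $\mathbf A=(A_\alpha)_{|\alpha|\le k}$ of measurable $\mathcal L$-valued functions with $\|A_\alpha\|_\infty\le2\tau^{|\alpha|}$, where $\alpha$ is a multi-index in $p$ variables. The sample criterion is

$$D_n(\mathcal S)=\inf_{\mathbf A\in\mathcal A_n}\Big\|\nu_n-\sum_{|\alpha|\le k}A_\alpha(B^Tr)\,\partial^\alpha\hat f(r)\Big\|_* .\tag{2.3}$$

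Our estimator $\hat{\mathcal S}$ is a measurable minimizer of $D_n$ over the $d$-dimensional subspaces.

The added terms must not be able to imitate a rotation of the subspace. For $1\le d<p$, let

$$V_k(u)=\operatorname{Span}\{\partial^\alpha f(u,\cdot):|\alpha|\le k\},$$

a space of functions of $v$. Call $u$ *$k$-separating* if $(a^Tv)f(u,v)\notin V_k(u)$ for every $a\ne0$. The *order* $\kappa$ is the least $k$ for which the $k$-separating points are not dense in $\mathbb R^d$. If there is no such $k$, then $\kappa=\infty$.

**Proposition 1.** Under (a), $\kappa\ge1$. A normal density has $\kappa=1$. A nontrivial mixture of two centered spherical normal densities with different variances has $\kappa=2$. A smooth positive density with

$$|\partial^\alpha f|\le C_\alpha f\quad\text{for every }\alpha\tag{2.4}$$

satisfies (a) and has $\kappa=\infty$ for every $\mathcal S_0$.

Condition (2.4) holds for every multivariate $t$ density and for products of logistic densities. It is preserved by convolution with an arbitrary probability law. It also holds for a mixture of a normal and a $t$ density that gives positive weight to the latter.

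We use three further conditions.

**(b)** $k<\kappa$.

**(c)** For each $\varphi\in C_c^\infty(\mathbb R^{1+q})$, the function $\Gamma_\varphi(u)=E\{\varphi(T)\mid\beta^TZ=u\}$ has a continuously differentiable version.

**(d)** $\varepsilon_n^{k+1}:=\int\min\{|\hat m(w)-m(w)|,1\}^{k+1}P_W(dw)=o_p(n^{-1/2})$.

To compare upper and lower bounds, we let the law vary locally. Under the fixed law $P$, write $Q(\cdot\mid u,w)$ for the law of $Y$ given $\beta^TZ=u$ and $W=w$. A *local sequence* at $P$ consists of laws $P_n$ satisfying (1.2), with the same $f$ and $P_W$ and arbitrary shifts $m_n$, under which $Y\mid(Z,W)\sim Q_n(\cdot\mid B_n^TZ,W)$, where

$$B_n=\beta+\beta_\perp\Theta_n,\qquad\Theta_n=O(n^{-1/2}),\qquad\sup_{u,w}\|Q_n(\cdot\mid u,w)-Q(\cdot\mid u,w)\|_{TV}\to0.$$

The constant sequence $P_n=P$, with $\Theta_n=0$, is included. Conditions (a)–(c) refer to $P$, and (d) refers to $P_n$ and $m_n$.

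For bounded $A:\mathbb R^d\to\mathcal L$ and $\Theta\in\mathbb R^{(p-d)\times d}$, define $J_A\Theta=f\,v^T\Theta\nabla_uA(u)\in\mathbb H$, with the derivative taken in the sense of distributions. Write $J=J_G$. Let $\mathcal N$ be the closure in $\mathbb H$ of the sums $\sum_{|\alpha|\le k}A_\alpha(u)\partial^\alpha f$ with bounded coefficients, and let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. Finally, let $\zeta=\{\psi(T)-G(\beta^TZ)\}\delta_Z$, distributed under $P$.

**Theorem 2.** Assume (1.2), $1\le d<p$, and (a)–(d). Condition (c) may be omitted if $k=0$ or if $f$ is a multivariate $t$ density. Then $J^*\Pi J$ is invertible. Along any local sequence satisfying (d), we have $\hat{\mathcal S}=\operatorname{Span}(\beta+\beta_\perp\hat\Theta)$ with probability tending to one, and

$$\sqrt n\operatorname{vec}(\hat\Theta-\Theta_n)\xrightarrow{D}\text{Normal}\Big(0,\ \operatorname{var}\big[\operatorname{vec}\{(J^*\Pi J)^{-1}J^*\Pi\zeta\}\big]\Big).$$

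In particular, $\sqrt n(P_{\hat{\mathcal S}}-P_{\mathcal S_0})$ has a centered normal limit under $P$.

If $X$ is independent of $W$, take $k=0$ and $\hat m=m=0$. Exhaustiveness and root-$n$ normality then follow from (a) alone, which replaces the linearity and coverage conditions of the methods underlying PDEE. Under dependence and (2.4), any pilot with $\sup|\hat m-m|=O_p(n^{-b})$, $b>0$, can be used by taking $k+1>1/(2b)$. A crude pilot is therefore enough.

**Corollary 1.** Assume (1.2), $1\le d<p$, (2.4), and either (c) or multivariate $t$ noise. Let $W$ have any law on $[0,1]^q$, $q\ge1$, and let $m$ be Hölder continuous with exponent $\sigma\in(0,1]$. Divide $[0,1]^q$ into $\lceil n^{1/(8q)}\rceil^q$ equal cubes. On each cube, let $\hat m$ be the coordinatewise median of $X$ in a second sample of size $n$, or zero if the cube is empty. If $k\ge5q/\sigma$, the conclusion of Theorem 2 holds under $P$.

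### 2.2 Remarks on Implementation

For fixed $\mathcal S$, problem (2.3) is convex. Projecting each $A_\alpha$ onto the span of $\psi(T_1),\ldots,\psi(T_n)$ preserves the constraints and does not increase the criterion. Thus $\psi$ enters only through

$$\langle\psi(T_i),\psi(T_j)\rangle_{\mathcal L}=\prod_{l=1}^{q+1}\big[1-\Phi\{\max(T_{il},T_{jl})\}\big],$$

where $\Phi$ is the standard normal distribution function. Only the pilot smooths over $W$. The outer minimization over subspaces is not convex, and our results concern its global minimizer. The constants in (2.2) and Corollary 1 were chosen to shorten the proofs.

## 3. DETERMINING THE STRUCTURAL DIMENSION

The criterion also identifies $d$. Define

$$\hat d=\min\Big\{j\in\{0,\ldots,p\}:\min_{\dim\mathcal S=j}D_n(\mathcal S)\le n^{-1/4}\Big\},$$

with $\hat d=p$ if the set is empty.

**Theorem 3.** Under (1.2), (a), and (d), $\hat d=d$ with probability tending to one. Hence Theorem 2 and Corollary 1 remain valid when $\hat d$ replaces $d$ in the estimator.

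## 4. THE ACCURACY REQUIRED OF THE PILOT

Let $1\le d<p$ and $q\ge1$. In this section $f$ satisfies (a) and

$$E|Z|^2<\infty,\qquad\int\frac{\sup_{|x|\le1}|\partial^\alpha f(z-x)|^2}{\inf_{|x|\le1}f(z-x)}\,dz<\infty\quad\text{for every }\alpha.\tag{4.1}$$

These conditions hold for the normal densities and mixtures of Proposition 1, and under (2.4) with finite variance. Fix an open ball $U\subset\mathbb R^d$ and a unit vector $a\in\mathbb R^{p-d}$, and define

$$I_k=\inf\int_U\int\Big\{a^Tv-\sum_{|\alpha|\le k}c_\alpha(u)\frac{\partial^\alpha f}{f}\Big\}^2f\,dv\,du,$$

where the infimum is over bounded smooth functions $c_\alpha$ on $U$.

Let $P$ be the law under which $W$ is uniform on $[0,1]^q$, $m=0$, and $Y\in\{-1,1\}$ has conditional mean $g_0(\beta^TX)$. Here $g_0\in C_c^\infty(U)$ is nonzero and $|g_0|\le1/4$. This law satisfies (c).

**Theorem 4.** Assume (a) and (4.1). Let $\rho_n\to0$ be positive, and suppose that

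$$\inf\{I_k:\sqrt n\rho_n^k\to\infty\}=0.$$

For every sequence of estimators $\tilde{\mathcal S}_n$ based on $n$ observations and every $M>0$, there is a local sequence at $P$, with partial central subspaces $\mathcal S_n$ and $\sup|m_n|\le\rho_n$, such that

$$\liminf_nP_n\big(\sqrt n\,\|P_{\tilde{\mathcal S}_n}-P_{\mathcal S_n}\|>M\big)\ge1/4 .$$

The shifts can be chosen smooth, with $\sup|\partial^\gamma m_n|\le C_\gamma\rho_nn^{2|\gamma|/q}$.

The estimator in Theorem 4 may know $f$. Since a known approximation to $m$ can be subtracted from $X$, the number $\rho_n$ represents the accuracy of a given pilot. Say that $\rho_n$ *suffices* if some estimator is root-$n$ consistent along every local sequence with $\sup|m_n|\le\rho_n$, at every law that has noise density $f$ and dimension $d$ and satisfies (c).

**Corollary 2.** Let $f$ be spherically symmetric and satisfy (a) and (4.1), and let $\rho_n\to0$.

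1. If $\kappa<\infty$, then $\rho_n$ suffices when $n^{1/(2\kappa)}\rho_n\to0$, and does not suffice when $n^{1/(2\kappa)}\rho_n\to\infty$.
2. If $f$ is a $t$ density, then $\rho_n$ suffices when $\rho_n=O(n^{-b})$ for some $b>0$, and does not suffice when $n^b\rho_n\to\infty$ for every $b>0$.
3. If $f$ is normal, then no estimator is root-$n$ consistent along all local sequences at $P$ whose shifts lie in a given Hölder ball, centered at zero, of exponent $\sigma<q/4$.

Part 3 shows that Corollary 1 fails if (2.4) is replaced by (a). Like the upper bounds, these statements leave the dependence of the regression on $W$ unrestricted.

## 5. PARTIALLY LINEAR MULTI-INDEX MODELS

Consider

$$Y=\vartheta(W)+g(\beta^TX)+\epsilon,\qquad\epsilon\perp\!\!\!\perp(X,W),$$

where $\vartheta$ is measurable. Taking $\vartheta(w)=\theta^Tw$ gives the model studied by Feng et al. (2013). Suppose that $g$ has a bounded continuous gradient and is not constant along any direction.

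Under (1.2) and (a), we have $\mathcal S_0=\operatorname{Span}(\beta)$, because distinct translates of the law of $\epsilon$ are distinct and $X$ has a positive density given $W$. Differentiation under the expectation verifies (c). Hence, under the remaining assumptions of Corollary 1, the index space has a root-$n$ asymptotically normal estimator for every $q$, and Theorem 3 finds the number of indices. No moment of $\epsilon$ and no regularity of $\vartheta$ is needed.

## 6. FURTHER DISCUSSION

The results rest on the location model and on a smooth noise density. Inverse regression does not need the latter, so even when $X$ is independent of $W$ the two sets of assumptions are not nested. Allowing the scatter of $X$ to vary with $W$ would be a useful extension.

We have not shown that the limiting variance is efficient, and Corollary 2 leaves out the boundary case $\rho_n\asymp n^{-1/(2\kappa)}$. The choice of $k$ uses a known lower bound on the pilot's rate. Finally, the theory is asymptotic and its constants depend on $k$ and $q$. We make no claim about performance in small samples.

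## APPENDIX

Throughout, $C$ denotes a constant that does not depend on $n$, and $\|F\|_{C^j}$ is the largest supremum norm of the derivatives of $F$ up to order $j$. By Plancherel's theorem, $\|\nu\|_*$ is a constant multiple of $\sup\langle\nu,\omega\phi\rangle$, where $\phi$ ranges over the unit ball of the Sobolev space $H^s(\mathbb R^p;\mathcal L)$. Since $s>p/2+2$, this ball is bounded in $C^2$.

**Lemma 1.** Assume (a). Let $F$ be scalar, and let $A$ and $A_j$ be bounded, measurable, and $\mathcal L$-valued.

(i) $\|\nu\|_*\le C\int\omega\,d|\nu|$ and $\|F\nu\|_*\le C\|F\|_{C^s}\|\nu\|_*$.

(ii) If $A$ is defined on $\mathbb R^p$ and $\|A\|_\infty\le4$, then $\|A\|_*\le C\|Af\|_*^{1/(s+2)}$.

(iii) If $A$ is defined on $\mathbb R^d$, then

$$\|\{A(u+\Theta^Tv)-A(u)\}F\|_*\le C|\Theta|\,\|A\|_\infty\|F\|_{C^1},$$

$$\|\{A(u+\Theta^Tv)-A(u)\}f-J_A\Theta\|_*\le C|\Theta|^2\|A\|_\infty .$$

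(iv) If $\|A_j\|_\infty\le4$ and $\|A_j(u)f\|_*\to0$, then $J_{A_j}\to0$ in operator norm.

*Proof.* Part (i) follows from the dual form of the norm and Leibniz's rule.

For (ii), write $A=Af/(f+t)+At/(f+t)$ with $0<t\le1$. Since $\|1/(f+t)\|_{C^s}\le Ct^{-s-1}$, part (i) gives

$$\|A\|_*\le Ct^{-s-1}\|Af\|_*+Ct\int\omega/f .$$

Take $t$ proportional to $\|Af\|_*^{1/(s+2)}$, which is bounded.

For (iii), put $\Psi=F\omega\phi$. Shears preserve Lebesgue measure, so

$$\int\langle A(u+\Theta^Tv),\Psi(u,v)\rangle\,dr=\int\langle A(u),\Psi(u-\Theta^Tv,v)\rangle\,dr .$$

Apply Taylor's formula with integral remainder to $\Psi$, and use $\int|v|^j\|\nabla_u^j\Psi\|\,dr\le C\|F\|_{C^j}$ for $j=1,2$. When $F=f$, the linear term is $\langle J_A\Theta,\omega\phi\rangle$.

For (iv), take $\phi=\ell\chi/(f\omega)$, where $\chi\in C_c^\infty(\mathbb R^p)$ and $\ell$ is any unit vector of $\mathcal L$. This shows that $\|\int A_j(u)\chi(r)\,dr\|_{\mathcal L}\to0$. By boundedness, the same holds for every integrable $\chi$. The inner integral in (2.1) for $J_{A_j}\Theta$ is

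$$-\int A_j(u)\,v^T\Theta\nabla_u(f\omega e^{i\xi^Tr})\,dr .$$

It therefore tends to zero for each $\xi$, and its norm is at most $C|\Theta|(1+|\xi|)$. Dominated convergence finishes the proof, since $\Theta$ ranges over a finite-dimensional space. □

For $\varphi\in C_c^\infty(\mathbb R^{1+q})$, let $\ell_\varphi$ be $(-1)^{q+1}\partial_1\cdots\partial_{q+1}\varphi$ divided by the density of $\mu$. Then

$$\langle\ell_\varphi,\psi(T)\rangle_{\mathcal L}=\varphi(T),\qquad\langle\ell_\varphi,G(u)\rangle_{\mathcal L}=\Gamma_\varphi(u).\tag{A.1}$$

### Proof of Theorem 1

Given $W$, the vectors $X$ and $Z$ differ by a constant. Hence (1.1) is equivalent to $Y\perp\!\!\!\perp Z\mid(P_{\mathcal S}Z,W)$. Because $Z\perp\!\!\!\perp W$, this is equivalent to $T\perp\!\!\!\perp Z\mid P_{\mathcal S}Z$. Since $f>0$ and smooth compactly supported functions determine a law,

$$\mathcal S\supseteq\mathcal S_0\iff\text{every }\Gamma_\varphi(\beta^Tr)\text{ is invariant, as a distribution, under translations in }\mathcal S^\perp.\tag{A.2}$$

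If $D(\mathcal S)=0$, then $G(\beta^Tr)$ is a distributional limit of functions of $B^Tr$, so (A.1) and (A.2) give $\mathcal S\supseteq\mathcal S_0$. Conversely, if $\mathcal S\supseteq\mathcal S_0$, then $G(\beta^Tr)$ is itself a function of $B^Tr$ bounded by one.

The first bound of Lemma 1(iii) holds with any orthonormal basis in place of $\beta$. It gives the continuity of $D$, and likewise of $D_n$. □

### Proof of Proposition 1

The function $(a^Tv)f$ is a constant multiple of $f(u,\cdot)$ only if $a=0$, so $\kappa\ge1$. For the normal density with mean $z_0$ and covariance $\Sigma$, we have $zf=z_0f-\Sigma\nabla f$, so $\kappa=1$.

Let $f=f_1+f_2$, where $f_j$ is a positive multiple of $e^{-\lambda_j|z|^2}$ and $\lambda_1\ne\lambda_2$. The elements of $V_1(u)$ that are odd in $v$ have the form $(b^Tv)(\lambda_1f_1+\lambda_2f_2)$. Such an element equals $(a^Tv)f$ only if $a=\lambda_1b=\lambda_2b$, which forces $a=0$. When $u_1\ne0$, however, $\partial_{v_1}f$ and $\partial_{u_1}\partial_{v_1}f$ span both $v_1f_1$ and $v_1f_2$. Hence $\kappa=2$.

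Under (2.4), $\log f$ is Lipschitz. Thus $f(z)\ge f(0)e^{-C|z|}$, and $f$ is bounded because it is integrable. Condition (a) follows. Each element of $V_k(u)$ is $f$ times a bounded function, while $a^Tv$ is unbounded for $a\ne0$. Hence $\kappa=\infty$. □

### Proof of Theorem 2

We first show that a rotation of the subspace cannot be absorbed by $\mathcal N$.

**Lemma 2.** Under the assumptions of Theorem 2, $\Pi J$ is injective.

*Proof.* Call an open set $U\subset\mathbb R^d$ *good* if there are smooth functions $F_1,\ldots,F_l$ and a nonnegative $\chi\in C_c^\infty(\mathbb R^{p-d})$ such that, for every $u\in U$:

- the span of the $F_i(u,\cdot)$ contains $V_k(u)$;
- the Gram matrix of $F_1,\ldots,F_l,v_1f,\ldots,v_{p-d}f$ in $L^2(\chi\,dv)$ is invertible.

If these functions of $v$ are linearly independent at one point $u$, the second property holds near that point for a suitable $\chi$.

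Every nonempty open set contains a nonempty good set. Indeed, $\dim V_k(u)$ is bounded and lower semicontinuous. On a smaller open set it is therefore constant, and a fixed subfamily of the $\partial^\alpha f$ is a basis of $V_k(u)$. By (b), that set contains a $k$-separating point, which has a good neighborhood.

In the two exceptional cases, every point has a good neighborhood. For $k=0$, take $F_1=f$. A $t$ density is proportional to a negative power of a positive quadratic polynomial $\Omega$ with positive definite leading part. Take as the $F_i$ the functions $v^\gamma\Omega^{-k}f$ with $|\gamma|\le2k$. They are independent and their span contains $V_k(u)$. It does not contain $(a^Tv)f$ for $a\ne0$, because $(a^Tv)\Omega^k$ has degree $2k+1$ in $v$.

On a good set $U$, inversion of the Gram matrix gives smooth functions $\phi_j(u,v)$, vanishing for $v$ outside the support of $\chi$, with

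$$\int\phi_j\,\partial^\alpha f\,dv=0\quad(|\alpha|\le k),\qquad\int\phi_j\,v_if\,dv=I(i=j).$$

For $\varsigma\in C_c^\infty(U)$, the test function $\ell_\varphi\varsigma(u)\phi_j(u,v)$ defines a continuous linear functional on $\mathbb H$ that vanishes on $\mathcal N$. Its value at $J\Theta$ is $-\int\Gamma_\varphi\,(\Theta\nabla\varsigma)_j\,du$.

Thus $\Pi J\Theta=0$ implies $\Theta\nabla\Gamma_\varphi=0$, as a distribution, on every good set. This identity extends to $\mathbb R^d$: under (c) by density and continuity, and in the exceptional cases because the good sets cover $\mathbb R^d$. A nonzero row of $\Theta$ would then give a direction along which every $\Gamma_\varphi$ is constant, contradicting (A.2). So $\Theta=0$. □

By (d), every subsequence has a further subsequence along which $\varepsilon_n/\tau\to0$ almost surely. Conditioning on the pilot, we may therefore treat $\hat m$ as nonrandom, with $\varepsilon=\varepsilon_n=o(\tau)$. Note that $\tau^{k+1}=n^{-1/2}$.

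Put $\Delta=m_n(W)-\hat m(W)$ and $\Delta^\circ=\Delta I(|\Delta|\le1)$. Let $g_n(u,w)=\int\psi(y,w)Q_n(dy\mid u,w)$, and define $g$ from $Q$ in the same way. Since $R=Z+\Delta$, the densities of $R$ and of $E\nu_n$ are

$$\tilde f(r)=Ef(r-\Delta),\qquad\nu(r)=E\{f(r-\Delta)\,g_n(B_n^Tr-B_n^T\Delta,W)\}.$$

For $|\alpha|\le k$, define

$$b_\alpha=\frac{E(-\Delta^\circ)^\alpha}{\alpha!},\qquad G_{n\alpha}(u)=\frac{E\{(-\Delta^\circ)^\alpha g_n(u-B_n^T\Delta,W)\}}{\alpha!}.$$

Then $b_0=1$, and Hölder's inequality bounds both $|b_\alpha|$ and $\|G_{n\alpha}\|_\infty$ by $\varepsilon^{|\alpha|}$.

For an array $\mathbf A$, put $\bar A_\alpha=\sum_{\gamma\le\alpha}b_\gamma A_{\alpha-\gamma}$, so that $\bar A_0=A_0$. After coordinate $\alpha$ is divided by $\tau^{|\alpha|}$, this linear map has matrix $I+O(\varepsilon/\tau)$. Hence, for large $n$,

$$\max_\alpha\tau^{-|\alpha|}\|\bar A_\alpha\|_\infty\le\tfrac32\ \Longrightarrow\ \mathbf A\in\mathcal A_n\ \Longrightarrow\ \max_\alpha\tau^{-|\alpha|}\|\bar A_\alpha\|_\infty\le3.\tag{A.3}$$

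Let $\mathcal R(B,\mathbf A)$ denote the expression inside the norm in (2.3), and set

$$\mathcal E=\hat f-\tilde f,\qquad\Xi_n=\sqrt n\{\nu_n-\nu-G_{n0}(B_n^Tr)\mathcal E\},$$

$$\Lambda=A_0(B^Tr)-G_{n0}(B_n^Tr),\qquad\bar\tau=n^{-1/(2k+4)}.$$

The next two lemmas use only (a) and (d), and hold for $0\le d\le p$.

**Lemma 3.** We have

$$\|\mathcal E\|_{C^{k+s}}\,\bar\tau^{1/(s+2)}=o_p(n^{-1/2}).\tag{A.4}$$

Moreover, in $\mathbb H$, uniformly over $B$ and $\mathbf A\in\mathcal A_n$,

$$\mathcal R(B,\mathbf A)=n^{-1/2}\Xi_n+\sum_{|\alpha|\le k}\{G_{n\alpha}(B_n^Tr)-\bar A_\alpha(B^Tr)\}\partial^\alpha f-\Lambda\mathcal E+o_p(n^{-1/2}).\tag{A.5}$$

*Proof.* All moments of $K$ of positive order vanish, and the derivatives of $\tilde f$ obey the same bounds as those of $f$. So $\|E\hat f-\tilde f\|_{C^{k+s}}=O(h^N)$ for every $N$, and this is $o(n^{-1/2})$. By Sobolev embedding and independence,

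$$E\|\hat f-E\hat f\|_{C^{k+s}}^2\le Cn^{-1}\|K_h\|_{H^{k+2s}}^2\le Cn^{-1}h^{-2(k+3s)}.$$

The choice (2.2) now gives (A.4).

Apply Taylor's formula on $\{|\Delta|\le1\}$ and boundedness on its complement. In supremum norm,

$$\nu=\sum_{|\alpha|\le k}G_{n\alpha}(B_n^Tr)\partial^\alpha f+O(\varepsilon^{k+1}),\qquad\partial^\alpha\tilde f=\sum_{|\gamma|\le k-|\alpha|}b_\gamma\partial^{\alpha+\gamma}f+O(\varepsilon^{k+1-|\alpha|}).$$

Since $\tau^{|\alpha|}\varepsilon^{k+1-|\alpha|}=o(n^{-1/2})$ for $|\alpha|\le k$, it follows that

$$\sum_\alpha A_\alpha(B^Tr)\partial^\alpha\tilde f=\sum_\alpha\bar A_\alpha(B^Tr)\partial^\alpha f+o(n^{-1/2}).$$

Also, $\sum_{\alpha\ne0}A_\alpha\partial^\alpha\mathcal E$ is bounded by $C\tau\|\mathcal E\|_{C^k}=o_p(n^{-1/2})$. Substituting into $\mathcal R$ and using Lemma 1(i) gives (A.5). □

**Lemma 4.** We have $\int\omega\|G_{n0}(B_n^Tr)-G(u)\|_{\mathcal L}\,dr\to0$. Furthermore, $\Xi_n$ converges in law in $\mathbb H$ to a centered Gaussian element with the covariance of $\zeta$.

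*Proof.* We have $g_n\to g$ uniformly and $\Delta\to0$ in probability. For each $w$, translation acts continuously on $g(\cdot,w)$ in $L^1_{\rm loc}$. Bounded convergence then gives $G_{n0}\to G$ in $L^1_{\rm loc}$. The shears $(u,v)\mapsto(u+\Theta_n^Tv,v)$ preserve measure and tend to the identity. Since all the functions are bounded by one, the first assertion follows.

By the bias bound in Lemma 3,

$$\Xi_n=n^{-1/2}\sum_{i=1}^n(\zeta_{ni}-E\zeta_{ni})+o(1),\qquad\zeta_{ni}=\psi(T_i)\delta_{R_i}-G_{n0}(B_n^Tr)K_h(r-R_i).$$

The $\zeta_{ni}$ are uniformly bounded in $\mathbb H$. The law of $(B_n^TZ,\beta_\perp^TZ,T)$ under $P_n$ converges in total variation to that of $(\beta^TZ,\beta_\perp^TZ,T)$ under $P$. We can therefore couple an observation $(R_1,T_1)$ from $P_n$ with $(Z,T)$ from $P$ so that $\Pr(T_1=T)\to1$ and $R_1\to Z$ in probability. The map $r\mapsto\delta_r$ is continuous for the norm (2.1), so $\psi(T_1)\delta_{R_1}\to\psi(T)\delta_Z$ in probability.

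For any bounded measurable $A$ on $\mathbb R^p$, Lemma 1(i) and the boundedness of $f$ and $\tilde f$ give

$$E\|A(r)K_h(r-R_1)\|_*+E\|A(Z)\delta_Z\|_*\le C\int\omega\|A\|_{\mathcal L}\,dr .$$

By this bound and the first assertion, we may replace both $G_{n0}(B_n^Tr)$ and $G(\beta^Tr)$ by a single continuous compactly supported function $A(r)$, at an arbitrarily small limiting cost in mean. For such $A$, we have $A(r)K_h(r-R_1)\to A(Z)\delta_Z$ in probability.

Hence $\zeta_{n1}\to\zeta$ in probability, and by boundedness $E\|\zeta_{n1}-\zeta\|_*^2\to0$. Using independent copies of the coupling and $E\zeta=0$, we obtain $\Xi_n=n^{-1/2}\sum_i\zeta_i+o_p(1)$. The central limit theorem for square-integrable elements of a separable Hilbert space completes the proof. □

We now prove the theorem in four steps.

*Step 1: consistency.* By (A.3)–(A.5) and Lemma 4, uniformly in $B$ and $\mathbf A\in\mathcal A_n$,

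$$\mathcal R(B,\mathbf A)=-\Lambda f+O_p(\bar\tau).\tag{A.6}$$

The choice $B=B_n$, $\bar A_\alpha=G_{n\alpha}$ is feasible by (A.3), and it has $\Lambda=0$. Using (A.6) for the first statement below and (A.5) for the second, we get

$$\sup_{\mathcal S}|D_n(\mathcal S)-D(\mathcal S)|=o_p(1),\qquad D_n\{\operatorname{Span}(B_n)\}=O_p(n^{-1/2}).\tag{A.7}$$

Theorem 1 and compactness give $\hat{\mathcal S}\to\mathcal S_0$ in probability. Thus $\hat\Theta$ exists with probability tending to one, and $\hat\Theta=o_p(1)$.

*Step 2: local expansion.* Let $B=\beta+\beta_\perp\Theta$ and $\mathbf A\in\mathcal A_n$ be possibly random, with $\Theta=o_p(1)$ and $\|\Lambda f\|_*=O_p(\bar\tau)$. By Lemma 1(i)–(ii) and (A.4),

$$\|\Lambda\mathcal E\|_*\le C\|\mathcal E\|_{C^s}\|\Lambda f\|_*^{1/(s+2)}=o_p(n^{-1/2}).$$

By Lemma 1(iii) and Lemma 4, both $(A_0-G)(u)f$ and $(G_{n0}-G)(u)f$ tend to zero in probability in $\mathbb H$. Lemma 1(iv) then shows that $J_{A_0}$ and $J_{G_{n0}}$ tend to $J$.

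Apply the second bound of Lemma 1(iii) to the terms of (A.5) with $\alpha=0$. Apply the first bound to the remaining terms, whose coefficients are $O(\tau)$. This gives

$$\mathcal R(B,\mathbf A)=n^{-1/2}\Xi_n-J(\Theta-\Theta_n)+\sum_\alpha(G_{n\alpha}-\bar A_\alpha)(u)\,\partial^\alpha f+o_p(|\Theta|+n^{-1/2}).\tag{A.8}$$

*Step 3: rate.* Take $\Theta=\hat\Theta$ and an array that attains $D_n(\hat{\mathcal S})$ to within $1/n$. Its residual is $O_p(n^{-1/2})$ by (A.7), so (A.6) shows that Step 2 applies. The projection $\Pi$ removes the sum in (A.8), and Lemma 2 yields $\hat\Theta=O_p(n^{-1/2})$. With $\hat\theta=\sqrt n(\hat\Theta-\Theta_n)$, we also obtain

$$\sqrt nD_n(\hat{\mathcal S})\ge\|\Pi(\Xi_n-J\hat\theta)\|_*-o_p(1).\tag{A.9}$$

*Step 4: limit law.* Fix a matrix $\theta$ and a sum $N=\sum_{|\alpha|\le k}N_\alpha(u)\partial^\alpha f$ with bounded coefficients. Take

$$\Theta=\Theta_n+n^{-1/2}\theta,\qquad\bar A_\alpha=G_{n\alpha}+n^{-1/2}N_\alpha .$$

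Since $n^{-1/2}=o(\tau^{|\alpha|})$ for $|\alpha|\le k$, this array is eventually feasible by (A.3). It has $\|\Lambda f\|_*=O(n^{-1/2})$, so (A.8) gives

$$\sqrt nD_n(\hat{\mathcal S})\le\|\Xi_n-J\theta-N\|_*+o_p(1).$$

The same bound holds for the minimum over any finite set of pairs $(\theta,N)$.

Choose increasing finite sets of pairs whose union is dense. The corresponding functions $x\mapsto\min\|x-J\theta-N\|_*$ decrease to $\min_\theta\|\Pi(x-J\theta)\|_*$. By Dini's theorem, the convergence is uniform on compact subsets of $\mathbb H$. Since $\Xi_n$ is tight,

$$\sqrt nD_n(\hat{\mathcal S})\le\|\Pi(\Xi_n-J\theta_n^*)\|_*+o_p(1),\qquad\theta_n^*=(J^*\Pi J)^{-1}J^*\Pi\Xi_n.\tag{A.10}$$

By orthogonality, (A.9), and (A.10),

$$\|\Pi J(\hat\theta-\theta_n^*)\|_*^2=\|\Pi(\Xi_n-J\hat\theta)\|_*^2-\|\Pi(\Xi_n-J\theta_n^*)\|_*^2=o_p(1).$$

Thus $\hat\theta=\theta_n^*+o_p(1)$, and Lemma 4 gives the stated limit. The assertion about projections follows by the delta method. □

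### Proof of Corollary 1

By Proposition 1, only (d) needs checking. Moving a constant between $m$ and $Z$ does not affect the assumptions, so let each coordinate of $Z$ have median zero.

There are $O(n^{1/8})$ cubes. Those of probability below $n^{-3/4}$ have total probability $O(n^{-5/8})$. By Chernoff's bound, with probability tending to one every other cube contains at least $n^{1/4}/2$ pilot observations.

The marginal densities of $Z$ are bounded below near zero, and $Z\perp\!\!\!\perp W$. By Hoeffding's inequality, a coordinate median of $Z$ in such a cube exceeds $n^{-1/9}$ in absolute value with probability at most $2\exp(-n^{1/36}/C)$. The oscillation of $m$ on a cube is $O(n^{-\sigma/(8q)})$. A union bound gives

$$\varepsilon_n^{k+1}=O_p\big\{n^{-5/8}+(n^{-\sigma/(8q)}+n^{-1/9})^{k+1}\big\}.$$

This is $o_p(n^{-1/2})$ because $k\ge5q/\sigma\ge5$. □

### Proof of Theorem 3

Relation (A.7) used only (a) and (d). Its second part gives $\hat d\le d$ with probability tending to one. For $j<d$, Theorem 1 and compactness give $\min_{\dim\mathcal S=j}D(\mathcal S)>0$. The first part of (A.7) then excludes $\hat d=j$. □

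### Proof of Theorem 4

*Construction.* Put $t=3M/\sqrt n$ and $\rho=\rho_n$, and let $\eta>0$ be a small constant. Choose $k$ with $I_k<\eta$ and $t\rho^{-k}\to0$. Choose functions $c_\alpha$ for which the integral defining $I_k$ is below $\eta$.

Divide $[0,1]^q$ into equal cubes, at least $10n^2$ and at most $Cn^2$ in number. Fix a smooth function with values in $[0,1]$, supported inside the unit cube and equal to one on a set of volume at least $1-\eta$, called the core. Let $\chi_j$ be its rescaled copy on cube $j$.

Let $\lambda,\lambda_1,\lambda_2,\ldots$ be independent and uniform on the unit ball of $\mathbb R^p$, and set $m_n(w)=\rho\sum_j\chi_j(w)\lambda_j$. This shift obeys the stated bounds. Monomials are linearly independent on the ball, so there are polynomials $\pi_\alpha$ with

$$E\{\pi_\alpha(\lambda)(-\lambda)^\gamma/\gamma!\}=I(\alpha=\gamma),\qquad|\alpha|,|\gamma|\le k.$$

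Let $(u,v)$ now be the coordinates of $x$, and let $e_1$ be the first unit vector of $\mathbb R^d$. For $w$ in cube $j$, define $E(Y\mid X=x,W=w)$ under two hypotheses by

$$H_0:\quad g_0\{u+t(a^Tv)e_1\},$$

$$H_1:\quad g_0(u)+t\,\partial_1g_0(u)\,I(w\in\text{core})\sum_{|\alpha|\le k}\rho^{-|\alpha|}c_\alpha(u)\pi_\alpha(\lambda_j).$$

Since $\rho\to0$ and $t\rho^{-k}\to0$, both means are eventually bounded by $1/2$. Any choice of hypothesis and of the $\lambda_j$, for each $n$, gives a local sequence at $P$.

For each $w$ and large $n$, both links are nonzero and compactly supported in their $d$ indices. The partial central subspaces are therefore $\operatorname{Span}(\beta+t\beta_\perp ae_1^T)$ and $\operatorname{Span}(\beta)$. Their projections differ in operator norm by $t/\sqrt{1+t^2}$, which eventually exceeds $2M/\sqrt n$.

*One observation.* Average over the $\lambda_j$. Under $H_i$, an observation then has density $\{f_w(x)+y\,h_{iw}(x)\}/2$, where $f_w(x)=Ef\{x-\rho\chi_j(w)\lambda\}$ and $|h_{iw}|\le f_w/2$. The chi-squared divergence between the two averaged laws is at most $2\iint(h_{0w}-h_{1w})^2/f_w\,dx\,dw$. Here

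$$\begin{aligned}\frac{h_{0w}-h_{1w}}{t\sqrt{f_w}}={}&\frac{g_0\{u+t(a^Tv)e_1\}-g_0(u)}{t}\sqrt{f_w}\\&-I(w\in\text{core})\frac{\partial_1g_0(u)}{\sqrt{f_w}}\sum_\alpha c_\alpha(u)\rho^{-|\alpha|}E\{\pi_\alpha(\lambda)f(x-\rho\lambda)\}.\end{aligned}$$

Rescale each cube to the unit cube, so that the core does not depend on $n$. The first term converges pointwise to $\partial_1g_0(u)(a^Tv)\sqrt f$. Its square is at most $C|v|^2f_w$, and $\iint|v|^2f_w\to\int|v|^2f$. The generalized dominated convergence theorem gives convergence in $L^2$.

For the second term, Taylor's formula and the definition of $\pi_\alpha$ give

$$\big|\rho^{-|\alpha|}E\{\pi_\alpha(\lambda)f(x-\rho\lambda)\}-\partial^\alpha f(x)\big|\le C\rho\max_{|\gamma|=k+1}\sup_{|z|\le1}|\partial^\gamma f(x-z)| .$$

By (4.1), this term also converges in $L^2$. Treating the core and its complement separately, we find that the divergence is at most

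$$2t^2\big\{\|\partial_1g_0\|_\infty^2\,\eta\,(1+E|Z|^2)+o(1)\big\}.$$

Choose $\eta$, depending only on $M$, $g_0$, and $f$, so that this is eventually below $1/(10n)$. The $n$-fold products of the averaged laws are then within $\frac12(e^{1/10}-1)^{1/2}<0.2$ in total variation.

*The full sample.* Two of the $W_i$ share a cube with probability at most $1/20$. Off this event, the mixture over $(\lambda_j)$ of the sample laws agrees with the product of the averaged laws. The two mixtures are therefore within $0.2+2/20<1/2$ in total variation.

No estimate can be within $M/\sqrt n$ of both subspaces. The two averaged error probabilities thus sum to at least $1/2$. For each large $n$, some hypothesis and some value of $(\lambda_j)$ have error probability at least $1/4$. These form the required sequence. □

### Proof of Corollary 2

For spherical $f$, the order is the same for all $d$-dimensional subspaces. The positive statements follow from Theorem 2 with $\hat m=0$, taking $k=\kappa-1$ in part 1 and $k+1>1/(2b)$ in part 2.

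For the negative statement in part 1, there is an open set with no $\kappa$-separating point. The space $V_\kappa(u)$ is invariant under orthogonal transformations of $v$, so it contains $v_1f$ throughout that set. As in Lemma 2, on a smaller ball $U$ a fixed subfamily of derivatives is a basis with an invertible Gram matrix. After shrinking $U$ again, the coefficients of $v_1f$ in that basis are smooth and bounded. Thus $I_\kappa=0$ when $a^Tv=v_1$, and Theorem 4 applies.

For part 2, $f$ is proportional to a negative power of $\Omega=1+|z|^2/c_0$ for some $c_0>0$. By induction on $j$,

$$\frac{\partial_{u_1}^j\partial_{v_1}f}{f}=v_1\sum_{i=1}^{j+1}b_{ji}(u_1)\,\Omega^{-i},$$

where the $b_{ji}$ are polynomials and $b_{j,j+1}$ is a nonzero multiple of $u_1^j$. Let $U$ be a ball whose closure avoids $\{u_1=0\}$. Solving this triangular system expresses $v_1\Omega^{-i}$, $1\le i\le k$, through the $\partial^\alpha f/f$ with $|\alpha|\le k$, with bounded smooth coefficients on $U$. Therefore

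$$I_k\le\int v_1^2(1-\Omega^{-1})^{2k}f\,dz\to0\qquad(k\to\infty)$$

by dominated convergence. If $n^b\rho_n\to\infty$ for all $b>0$, then $\sqrt n\rho_n^k\to\infty$ for all $k$, and Theorem 4 applies.

For part 3, $I_1=0$. Take $\rho_n=n^{-2\sigma/q}/\log n$. Then $\sqrt n\rho_n\to\infty$ because $\sigma<q/4$. By the derivative bounds in Theorem 4 and interpolation, the Hölder norm of $m_n$ of exponent $\sigma$ is $O(1/\log n)$. □
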